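\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}
\title{The joint entropy of $k$-wise independence with arbitrary marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that $n/2$-wise independent bits $X_1,\dots,X_n$ with arbitrary biases have joint entropy $\sum_i \Ent(X_i)-o(n)$. The loss is $O(\log n)$ when the biases are equal.

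For $\delta n$-wise independence with fixed $0<\delta<1/2$, Bhangale and Potukuchi showed that unbiased bits lose at most the first MRRW exponent per coordinate. We remove the assumption that the bits are unbiased, and obtain a strictly smaller loss for all biases at once. For unbiased bits our bound is the one given by the optimum of Delsarte's linear program.

We also answer, up to $o(n)$, a question of Babai and of Gavinsky and Pudl\'ak in the range $k\ge(1-1/\lceil 1/p\rceil)n$. For fixed $p$, the least joint entropy of $n$ finitely valued $k$-wise independent variables that take no value with probability above $p$ is asymptotically the same as for fully independent variables.
\end{abstract}

\section{Introduction}

A tuple $X=(X_1,\dots,X_n)$ of random variables is \emph{$k$-wise independent} if any $k$ or fewer of its entries are mutually independent. Throughout, each $X_i$ takes finitely many values, and the $X_i$ need not be uniform or identically distributed. We ask how small the Shannon entropy $\Ent(X)$ can be when $k=\Theta(n)$. Logarithms are to base $2$. For $p,\eta\in[0,1]$, let $\Ent(p)$ be the entropy of a $p$-biased bit, let $\Ent_2(p)=-\log(p^2+(1-p)^2)$ be its R\'enyi entropy, and put $p\star\eta=p(1-\eta)+(1-p)\eta$.

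For unbiased bits the question is tied to coding theory, because a random word from the dual of a binary linear code of distance $k+1$ is $k$-wise independent. The standard upper bound on codes of distance $d$ is the value $\LP(n,d)$ of Delsarte's linear program~\cite{Del}. For $0<\delta<1/2$ write
\[
R_{\LP}(\delta)=\lim_{n\to\infty}\frac1n\log \LP(n,\lceil\delta n\rceil),
\qquad
\eta=\eta(\delta)=\frac12-\sqrt{\delta(1-\delta)} .
\]
The first MRRW bound~\cite{MRRW} is $R_{\LP}(\delta)\le\Ent(\eta)$. The MRRW bounds were recently improved by OpenAI~\cite{OAI} and by Alrabiah and Guruswami~\cite{AG}. Salmon~\cite{Sal} then showed that the limit above exists and evaluated it. By these results, $R_{\LP}(\delta)<\Ent(\eta)$ for every $0<\delta<1/2$ (see \cite[Theorem 2]{AG} and \cite[Remark 1.2]{Sal}).

The entropy question is due to Babai~\cite{Bab}. As Gavinsky and Pudl\'ak~\cite{GP} formulate it, one minimizes $\Ent(X)$ under a constraint on the marginals, for instance that no value has probability above $p$. They treat general marginals for $k=2$, and pass to larger $k$ by taking products of $k/2$ variables. For unbiased bits this gives $\Ent(X)\ge\log\binom{n}{\lfloor k/2\rfloor}$. Bhangale and Potukuchi~\cite{BP} proved that unbiased bits satisfy $\Ent(X)\ge n-n\Ent(\eta)-o(n)$ when $k=\delta n-1$, and $\Ent(X)\ge n-\log(n+1)$ when $k=n/2$. Their proof, like Delsarte's program, depends on the marginals being uniform.

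We remove this assumption. Put
\[
p_i=\max\Big\{\tfrac12,\ \max_x\Pr(X_i=x)\Big\}.
\]
If $X_i$ is a bit, of any bias, then $\Ent(p_i)=\Ent(X_i)$.

\begin{theorem}
\label{thm:main}
Fix $0<\delta<1/2$ and let $\eta=\eta(\delta)$. Let $X$ be $k$-wise independent, with arbitrary marginals and $k\ge\delta n-1$. Then
\begin{align}
\Ent(X)&\ge\sum_{i=1}^n\Ent(p_i\star\eta)-n\Ent(\eta)-o(n),\label{eq:main1}\\
\Ent(X)&\ge\sum_{i=1}^n\Ent_2(p_i)-nR_{\LP}(\delta)-o(n).\label{eq:main2}
\end{align}
Consequently
\begin{equation}
\label{eq:main3}
\Ent(X)\ge\sum_{i=1}^n\Ent(p_i)-n\cdot\frac{\Ent(\eta)+(1-2\delta)^2R_{\LP}(\delta)}{1+(1-2\delta)^2}-o(n),
\end{equation}
and the fraction is strictly less than $\Ent(\eta)$. The $o(n)$ terms depend only on $n$ and $\delta$.
\end{theorem}

For unbiased bits, \eqref{eq:main1} is the main theorem of~\cite{BP}. In that case \eqref{eq:main2} is the stronger bound that follows from Delsarte's program and~\cite{Sal}, and we do not improve on it. The main work is to prove \eqref{eq:main1} for all marginals. The loss $\Ent(p_i)-\Ent_2(p_i)$ in \eqref{eq:main2} persists at every $\delta$, whereas the loss in \eqref{eq:main1} tends to $0$ as $\delta\to1/2$. At that endpoint a shorter argument gives explicit error terms, and we present it first, in Section~\ref{sec:half}.

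\begin{theorem}
\label{thm:half}
Let $n\ge2$ and let $X$ be $\lfloor n/2\rfloor$-wise independent, with arbitrary marginals. Then
\[
\Ent(X)\ge\sum_{i=1}^n\Ent(p_i)-O\big(n^{1/3}\log^{2/3}n\big).
\]
If the $p_i$ take at most $m$ distinct values, the same bound holds with error term $O(m\log n)$. The implied constants are absolute.
\end{theorem}

The endpoint result extends to larger alphabets. Let $h(p)$ be the least entropy of a distribution whose probabilities are all at most $p$. It is the entropy of $(p,\dots,p,\,1-p\lfloor1/p\rfloor)$.

\begin{theorem}
\label{thm:q}
Fix an integer $q\ge2$, and let $X$ be $\lfloor(1-1/q)n\rfloor$-wise independent.
\begin{enumerate}
\item[(a)] If each $X_i$ takes at most $q$ values, then $\Ent(X)\ge\sum_i\Ent(X_i)-o(n)$.
\item[(b)] If $1/q\le p\le1$ and no $X_i$ takes a value with probability above $p$, then $\Ent(X)\ge nh(p)-o(n)$, whatever the alphabet sizes.
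\end{enumerate}
The $o(n)$ terms depend only on $n$ and $q$.
\end{theorem}

Independent variables attain both bounds up to $o(n)$. Thus (b), with $q=\lceil1/p\rceil$, determines the minimum in the question of~\cite{Bab,GP} asymptotically whenever $k\ge(1-1/q)n$. The constant $1-1/q$ cannot be lowered in (a), nor in (b) when $p=1/q$. We do not claim that it is optimal for each individual marginal.

The argument of~\cite{BP}, which adapts that of Navon and Samorodnitsky~\cite{NS}, rests on the fact that a nonnegative function has average Fourier degree at most $n/2$. This fails in the biased Fourier basis. For bits of bias $p>1/2$, the indicator of the least likely string has average degree $pn$. We work instead with P\'olya's urn distribution, which dominates every i.i.d.\ distribution up to a polynomial factor. Our main point is that, in this geometry, a nonnegative function still has a noticeable part of its norm in degrees up to about $n/2$. For smaller $k$ we combine this with the smoothing step of~\cite{NS,BP}.

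\section{Preliminaries}

Let $\Sigma=\{0,\dots,q-1\}$, with addition modulo $q$. For $y\in\Sigma^n$, let $y^{i\to b}$ be $y$ with its $i$th entry replaced by $b$. Let $\cP_k$ be the span of the real functions on $\Sigma^n$ that depend on at most $k$ coordinates, with $\cP_{-1}=0$.

Our functions will take values in a real Euclidean space, and matrices indexed by $\Sigma^n$ act on them componentwise. Two functions $g,g'$ on $\Sigma^n$ \emph{$k$-match} if $\sum_yP(y)g(y)=\sum_yP(y)g'(y)$ for all $P\in\cP_k$. For a distribution $\gamma$ on $\Sigma^n$, put $(g*\gamma)(y)=\sum_\xi\gamma(\xi)g(y-\xi)$. Convolution preserves $k$-matching, since $\cP_k$ is invariant under translations.

\paragraph{Reducing the alphabet.}
We first replace each marginal by a distribution on $\Sigma$.

\begin{definition}[Flattening]
Let $\mu$ be a finitely supported distribution, with its values labelled so that $\mu(0)\ge\mu(1)\ge\cdots$. Let $j\in\{0,\dots,q-1\}$ be least such that $\mu(j)\le\bar\mu:=\frac1{q-j}\sum_{x\ge j}\mu(x)$. The \emph{flattening} of $\mu$ is the distribution $(\mu(0),\dots,\mu(j-1),\bar\mu,\dots,\bar\mu)$ on $\Sigma$.
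\end{definition}

\begin{fact}
\label{fact:flat}
The largest probability of the flattening is $\max\{\mu(0),1/q\}$. If $\mu$ takes at most $q$ values, then it equals its flattening.
\end{fact}

\begin{proof}
If $j=0$, then $\mu(0)\le1/q$ and the flattening is uniform. Otherwise the minimality of $j$ gives $\mu(0)>1/q$ and $\mu(j-1)>\bar\mu$. For the second claim, $\mu(j),\dots,\mu(q-1)$ are all at most their mean $\bar\mu$, so they equal it.
\end{proof}

The next lemma develops an idea from \cite[Claim 3.5]{GP}, where the values of a variable are represented by unit vectors of mean zero.

\begin{lemma}
\label{lem:encode}
Let $\pi$ be the flattening of $\mu$. In some Euclidean space there are a unit vector $e$ and vectors $\psi(x,b)$, for $x\in\operatorname{supp}\mu$ and $b\in\Sigma$, with pairwise nonnegative inner products, such that
\[
\sum_b\psi(x,b)=e,\qquad\sum_x\mu(x)\psi(x,b)=\pi(b)e,\qquad|\psi(x,b)|^2=\langle\psi(x,b),e\rangle .
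\]
\end{lemma}

\begin{proof}
If $x<j$ or $b<j$, let $\psi(x,b)$ be $e$ when $x=b$ and $0$ otherwise. This finishes the construction if $\bar\mu=0$.

Otherwise let $r=q-j$. The numbers $\mu(x)/\bar\mu$, for $x\ge j$ in the support, lie in $(0,1]$ and sum to $r$. By Horn's theorem~\cite{Horn}, any such list is the diagonal of a real orthogonal projection of rank $r$. Equivalently, there are unit vectors $u_x\in\R^r$ with $\sum_{x\ge j}\mu(x)u_xu_x^T=\bar\mu I$. Let $(\epsilon_b)_{b\ge j}$ be the standard basis of $\R^r$, and let $\mathbf 1$ be its sum. For $x,b\ge j$ put
\[
\psi(x,b)=\frac er+\frac1{\sqrt{r-1}}\Big(u_xu_x^T-\frac Ir\Big)\otimes\Big(\epsilon_b-\frac{\mathbf 1}r\Big).
\]
Matrices carry the trace inner product. The second term lies in a summand orthogonal to $e$, and is omitted if $r=1$. With $t=\langle u_x,u_{x'}\rangle^2$, the inner product of $\psi(x,b)$ and $\psi(x',b')$ is $t/r$ if $b=b'$, and $(1-t)/(r(r-1))$ if $b\ne b'$. This gives nonnegativity and the third identity. The first two hold because the second term sums to zero over $b$, and also over $x\ge j$ with weights $\mu(x)$.
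\end{proof}

Let $X$ be $k$-wise independent with law $\nu$. Apply the lemma to each marginal to get $\pi_i,e_i,\psi_i$. When $q=2$ we have $\pi_i=(p_i,1-p_i)$. From now on,
\[
\pi=\bigotimes_i\pi_i,\qquad e=\bigotimes_ie_i,\qquad\psi(x,y)=\bigotimes_i\psi_i(x_i,y_i),\qquad\rho(y)=\E\,\psi(X,y).
\]
Summing $\rho$ over the coordinates outside a set of size at most $k$, and using independence inside that set, shows that
\begin{equation}
\label{eq:rho}
\rho\text{ and }\pi e\ \ k\text{-match}.
\end{equation}
Given $X=x$, draw $B\in\Sigma^n$ with probabilities $|\psi(x,\cdot)|^2$. This passes each $X_i$ through its own independent channel, so $B$ is $k$-wise independent, with marginals $\pi_i$.

Call a function \emph{positive} if its values lie in the convex cone generated by the vectors $\psi(x,y)$. Any two vectors in this cone have nonnegative inner product. The function $\rho$ is positive, and matrices with nonnegative entries preserve positivity. A reader who cares only about $\Sigma$-valued variables may take $e=1$, $\rho=\nu$ and $B=X$, and read ``positive'' as ``nonnegative''.

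\paragraph{The P\'olya norm.}
Partition $[n]$ into blocks $I_1,\dots,I_m$ of sizes $n_1,\dots,n_m$, some of which may be empty. Let $N_a^\ell(y)$ be the number of $i\in I_\ell$ with $y_i=a$. The list of all these counts is the \emph{type} of $y$.

\begin{definition}[P\'olya norm]
Let $\sigma$ be the distribution that picks a uniformly random type, and then a uniformly random string of that type:
\[
\sigma(y)=\prod_{\ell=1}^m\frac{(q-1)!\,\prod_aN_a^\ell(y)!}{(n_\ell+q-1)!}.
\]
For a function $g$, put $\tilde g=g/\sqrt\sigma$ and $\|g\|_\sigma^2=\sum_y|\tilde g(y)|^2$.
\end{definition}

Inner products of functions are taken with respect to counting measure. The distribution $\sigma$ is familiar from universal source coding (see~\cite{CT}). We need one upper bound and one lower bound on this norm.

\begin{fact}
\label{fact:upper}
Let $\pi'$ and $\gamma$ be distributions on $\Sigma^n$ that are invariant under permutations within blocks, with $\operatorname{supp}\pi\subseteq\operatorname{supp}\pi'$. Then
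\[
\|\pi*\gamma\|_\sigma^2\le(n+1)^{qm}\sum_{y\in\operatorname{supp}\pi}\frac{\pi(y)^2}{\pi'(y)}.
\]
\end{fact}

\begin{proof}
The distribution $\pi'*\gamma$ depends only on the type, and there are at most $(n+1)^{qm}$ types. So $\pi'*\gamma\le(n+1)^{qm}\sigma$. By Cauchy--Schwarz, $(\pi*\gamma)^2\le\big((\pi^2/\pi')*\gamma\big)(\pi'*\gamma)$. Divide by $\sigma$ and sum.
\end{proof}

\begin{lemma}
\label{lem:entropy}
Let $k\ge2$, and let $\Xi$ have law $\gamma$ and be independent of $(X,B)$. For $\xi\in\Sigma^n$, let $\bar\pi_\ell^\xi$ be the average over $i\in I_\ell$ of the laws of $B_i+\xi_i$. Then, summing over nonempty blocks,
\[
\Ent(X)+\Ent(\Xi)\ge\sum_\ell n_\ell\,\E\Ent(\bar\pi_\ell^\Xi)-2qm-\log\|\rho*\gamma\|_\sigma^2.
\]
In particular, $\Ent(X)\ge\sum_i\Ent(\pi_i)-2qm-\log\|\rho\|_\sigma^2$.
\end{lemma}

\begin{proof}
Expand the square and drop the cross terms, which are nonnegative:
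\[
\|\rho*\gamma\|_\sigma^2\ge\sum_{x,\xi,y}\frac{\nu(x)^2\gamma(\xi)^2|\psi(x,y)|^2}{\sigma(y+\xi)}
=\E\,\frac{\nu(X)\gamma(\Xi)}{\sigma(B+\Xi)}.
\]
By Jensen's inequality,
\[
\log\|\rho*\gamma\|_\sigma^2\ge-\Ent(X)-\Ent(\Xi)-\E\log\sigma(B+\Xi).
\]
Fix $\xi$, and let $\hat\pi_\ell$ be the empirical distribution of $B+\xi$ on $I_\ell$. On each block, $\sigma$ is a mixture of i.i.d.\ distributions, by Dirichlet's integral. Hence $-\log\sigma(B+\xi)\ge\sum_\ell n_\ell\Ent(\hat\pi_\ell)$. The mean of $\hat\pi_\ell$ is $\bar\pi_\ell^\xi$, and pairwise independence gives $\operatorname{Var}\hat\pi_\ell(a)\le\bar\pi_\ell^\xi(a)/n_\ell$. Relative entropy in bits is at most twice the $\chi^2$-divergence, so
\[
\Ent(\bar\pi_\ell^\xi)-\E\Ent(\hat\pi_\ell)=\E\,D(\hat\pi_\ell\,\|\,\bar\pi_\ell^\xi)\le2q/n_\ell .
\]
This proves the first claim. For the second, take $\Xi=0$ and use the concavity of entropy.
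\end{proof}

\paragraph{Degrees.}
For a single block, let $\cH_d$ be the orthogonal complement of $\sqrt\sigma\,\cP_{d-1}$ in $\sqrt\sigma\,\cP_d$. Decompositions of this kind for P\'olya sequences are studied in~\cite{EP}. For several blocks and $\bd=(d_1,\dots,d_m)$, let $\cH_\bd=\bigotimes_\ell\cH_{d_\ell}$ and $|\bd|=\sum_\ell d_\ell$. Since $\sigma$ is a product over the blocks, $\sqrt\sigma\,\cP_k$ is the orthogonal sum of the $\cH_\bd$ with $|\bd|\le k$.

For $g\ne0$, the fractions of $\|g\|_\sigma^2$ carried by the projections of $\tilde g$ to the spaces $\cH_\bd$ form a probability distribution on $\bd$. We write $\Pr_g$ and $\E_g$ for it. If $g$ and $g'$ $k$-match, then $\tilde g$ and $\tilde g'$ have the same projection to $\sqrt\sigma\,\cP_k$, and therefore
\begin{equation}
\label{eq:match}
\Pr\nolimits_g(|\bd|\le k)\,\|g\|_\sigma^2\le\|g'\|_\sigma^2 .
\end{equation}

To control degrees we use a local operator. Regard $N_a^\ell$ as a diagonal matrix, and put
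\[
(E_{ab}^\ell f)(y)=\sum_{i\in I_\ell:\,y_i=a}f(y^{i\to b}).
\]
This is the sum over $i\in I_\ell$ of the $(a,b)$ matrix unit acting on coordinate $i$. In particular $(E_{ab}^\ell)^T=E_{ba}^\ell$ and $E_{aa}^\ell=N_a^\ell$. We omit $\ell$ when one block is in view. If $y_i=a\ne b$, then
\begin{equation}
\label{eq:ratio}
\frac{\sigma(y^{i\to b})}{\sigma(y)}=\frac{N_b(y)+1}{N_a(y)} .
\end{equation}

\begin{lemma}
\label{lem:operator}
On a block of size $n$, the symmetric matrix
\[
\cD=\sum_{a\ne b}\Big(N_aN_b-2\sqrt{N_a}\,E_{ab}\sqrt{N_b}+E_{ab}E_{ba}\Big)+(q-1)nI,
\]
where the sum is over ordered pairs, preserves each $\cH_d$. Its eigenvalues on $\cH_d$ are at least $\frac q{q-1}d^2$.
\end{lemma}

\begin{proof}
We use the standard method for self-adjoint operators that preserve degrees; see~\cite{KZ} for its use on urn models. Let $\tau_{ij}$ swap coordinates $i$ and $j$, and let $(Jf)(y)$ be the sum of $(\tau_{ij}f)(y)$ over the pairs $i<j$ with $y_i\ne y_j$. The operator $E_{ab}E_{ba}$ is $N_a$ plus the sum of all swaps of an $a$ with a $b$. So $\sum_{a\ne b}E_{ab}E_{ba}=(q-1)nI+2J$. By \eqref{eq:ratio},
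\[
\sqrt{N_a}\,E_{ab}\sqrt{N_b}\,(\sqrt\sigma f)=\sqrt\sigma\,(N_b+1)E_{ab}f .
\]
It follows that $\cD(\sqrt\sigma f)=2\sqrt\sigma\,\cG f$, where
\[
(\cG f)(y)=\sum_i\sum_{b\ne y_i}(N_b(y)+1)\big(f(y)-f(y^{i\to b})\big)-\sum_{i<j}\big(f(y)-(\tau_{ij}f)(y)\big).
\]
Let $(C_{ij}f)(y)=f(y^{i\to y_j})$, and let $M_i$ average uniformly over coordinate $i$. Then
\[
\cG=\sum_{i<j}(I+\tau_{ij}-C_{ij}-C_{ji})+q\sum_i(I-M_i).
\]

For $|S|=d$, let $W_S$ be the space of functions that depend only on the coordinates in $S$ and are killed by $M_i$ for every $i\in S$. Then $W_S\cong(\R^r)^{\otimes d}$ with $r=q-1$, and $\cP_d=\cP_{d-1}\oplus\bigoplus_{|S|=d}W_S$.

Take $f\in W_S$. Pairs outside $S$ contribute nothing to $\cG f$. Neither do pairs with $i\in S$ and $j\notin S$, because then $C_{ij}f=\tau_{ij}f$ and $C_{ji}f=f$. If $i,j\in S$, then $C_{ij}f\in\cP_{d-1}$. Hence
\[
2\cG f\equiv\Big(d(d-1)+2qd+2\sum_{i<j\text{ in }S}\tau_{ij}\Big)f\pmod{\cP_{d-1}}.
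\]
So $\cD$ preserves every $\sqrt\sigma\,\cP_d$ and, being symmetric, every $\cH_d$. Its eigenvalues on $\cH_d$ are those of the bracketed operator on the spaces $W_S$.

Let $F_{ab}$ be the analogues of the $E_{ab}$ on $(\R^r)^{\otimes d}$. In the positive semidefinite order,
\[
rdI+2\sum_{i<j}\tau_{ij}=\sum_{a,b}F_{ab}F_{ab}^T\succeq\sum_aF_{aa}^2\succeq\frac{d^2}rI .
\]
The eigenvalues are therefore at least $d(d-1)+2qd+d^2/r-rd=\frac q{q-1}d^2+qd$.
\end{proof}

\section{Entropy under $n/2$-wise independence}
\label{sec:half}

In this section $q=2$. By Lemma~\ref{lem:entropy}, it is enough to bound $\|\rho\|_\sigma$. We will modify $\rho$ slightly so that its average degree is at most about $n/2$, and then apply \eqref{eq:match}. For each block, let
\[
U_\ell=(N_0^\ell+1)^{-1}E_{10}^\ell .
\]
On distributions, $U_\ell$ changes a random $0$ of the block to a $1$, and discards strings that have no $0$ there.

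\begin{lemma}
\label{lem:half}
The operator $U_\ell$ is a contraction for $\|\cdot\|_\sigma$. If $u\ne0$ is positive and $v=u+U_\ell u$, then $\E_v[d_\ell]\le(n_\ell+1)/2$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and \eqref{eq:ratio},
\[
\frac{|(Ug)(y)|^2}{\sigma(y)}\le\frac1{N_0(y)+1}\sum_{i\in I_\ell:\,y_i=1}\frac{|g(y^{i\to0})|^2}{\sigma(y^{i\to0})}.
\]
When we sum over $y$, a string $y'$ appears on the right $N_0(y')$ times, each time with coefficient $1/N_0(y')$. So $U$ is a contraction.

Let $T=\sqrt{N_1(N_0+1)}-E_{10}$. We have $\sqrt{N_1(N_0+1)}\,E_{10}=\sqrt{N_1}\,E_{10}\sqrt{N_0}$ and $E_{01}E_{10}=N_0+J$, with $J$ as in the proof of Lemma~\ref{lem:operator}. Thus
\[
T^TT=N_0N_1+n_\ell I+J-\sqrt{N_1}\,E_{10}\sqrt{N_0}-\sqrt{N_0}\,E_{01}\sqrt{N_1}=\tfrac12\cD .
\]
Also, \eqref{eq:ratio} gives $T\tilde v=\sqrt{N_1(N_0+1)}\,(v-Uv)/\sqrt\sigma$. By Lemma~\ref{lem:operator},
\[
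\E_v[d_\ell^2]\,\|v\|_\sigma^2\le\langle T\tilde v,T\tilde v\rangle\le\frac{(n_\ell+1)^2}4\,\|v-Uv\|_\sigma^2 .
\]
The functions $u$, $Uu$ and $U^2u$ are positive, so
\[
\|v-Uv\|_\sigma^2=\|u-U^2u\|_\sigma^2\le\|u\|_\sigma^2+\|U^2u\|_\sigma^2\le\|u\|_\sigma^2+\|Uu\|_\sigma^2\le\|v\|_\sigma^2 .
\]
Hence $\E_v[d_\ell^2]\le(n_\ell+1)^2/4$, which gives the claim.
\end{proof}

We form blocks by rounding the biases. Given $m$, let $t_\ell=\ell^2/(2m^2)$. Put each $i$ in a block $I_\ell$, $1\le\ell\le m$, for which $t_{\ell-1}\le\pi_i(1)\le t_\ell$, and let $\pi_i'=(1-t_\ell,t_\ell)$. Since $t_\ell-t_{\ell-1}\le\ell/m^2$ and $t_\ell\le1/2$,
\begin{equation}
\label{eq:round}
|\pi_i(1)-t_\ell|\le\frac1m,
\qquad
\sum_b\frac{\pi_i(b)^2}{\pi_i'(b)}=1+\frac{(\pi_i(1)-t_\ell)^2}{t_\ell(1-t_\ell)}\le1+\frac4{m^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $k=\lfloor n/2\rfloor$. We show that the loss is $O(m\log n+n/m^2)$ for every $m\ge1$. This is trivial if $n\le4m+1$. Otherwise delete $4m+1$ variables, which does not increase $\Ent(X)$ and lowers $\sum_i\Ent(p_i)$ by at most $4m+1$. Group the remaining variables into $m$ blocks as above, and add one constant variable to each block. The new tuple is $k$-wise independent and has $n-3m-1$ entries. We use the notation of Section~2 for it.

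A constant variable has $\pi_i=(1,0)$, so $N_0^\ell\ge1$ on the support of $\rho$ for every $\ell$. Taking $\pi_i'=(1-t_\ell,t_\ell)$ for such a variable as well, the sum in \eqref{eq:round} is at most $2$. Fact~\ref{fact:upper}, with $\gamma$ the point mass at $0$, gives
\begin{equation}
\label{eq:pinorm}
\|\pi\|_\sigma^2\le(n+1)^{2m}\,2^m\exp(4n/m^2).
\end{equation}

Let $L_\ell=(I+U_\ell)N_0^\ell=N_0^\ell+E_{10}^\ell$. These matrices commute and have nonnegative entries. Put $L=L_1\cdots L_m$ and $v=L\rho$. The function $v-\rho$ is positive, because each $N_0^\ell\ge1$ on the support of $\rho$. So $\|v\|_\sigma\ge\|\rho\|_\sigma$. For each $\ell$ we can write $v=u+U_\ell u$ with $u$ positive, so Lemma~\ref{lem:half} gives
\[
\E_v|\bd|\le\frac{(n-3m-1)+m}2\le k-m .
\]
Since $|\bd|$ is an integer, Markov's inequality gives $\Pr_v(|\bd|\le k-m)\ge1/n$.

The transpose $N_0^\ell+E_{01}^\ell$ of $L_\ell$ maps $\cP_d$ into $\cP_{d+1}$. By \eqref{eq:rho}, the functions $v$ and $(L\pi)e$ therefore $(k-m)$-match. Each $L_\ell$ has norm at most $2n$ for $\|\cdot\|_\sigma$. So \eqref{eq:match} gives
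\[
\|\rho\|_\sigma^2\le\|v\|_\sigma^2\le n\,\|L\pi\|_\sigma^2\le n\,(2n)^{2m}\|\pi\|_\sigma^2 .
\]
By \eqref{eq:pinorm} and Lemma~\ref{lem:entropy}, the loss is $O(m\log n+n/m^2)$. The choice $m=\lceil(n/\log n)^{1/3}\rceil$ proves the first statement.

If the $p_i$ take $m$ distinct values, group the variables by these values, and let $t_\ell$ be the corresponding value of $1-p_i$. The exponential factor in \eqref{eq:pinorm} then disappears, and the loss is $O(m\log n)$.
\end{proof}

\emph{Remark:} A loss of order $\log n$ is unavoidable for $m=1$. When $n+1$ is a power of $2$, the uniform distribution on the Hamming code is $\lfloor n/2\rfloor$-wise independent and has entropy $n-\log(n+1)$. This is the extremal example of~\cite{BP}.

\section{Entropy under $k$-wise independence for $k=\Theta(n)$}

For Theorems~\ref{thm:main} and~\ref{thm:q} we replace Lemma~\ref{lem:half} by an asymptotic statement. After scaling, the matrices that make up $\cD$ nearly commute. In the limit they have a joint spectrum, and a Perron--Frobenius argument finds a point of it at which all of them are nonnegative. At that point the degree is small.

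\begin{lemma}
\label{lem:key}
Fix $q$, $m$ and $\beta$. Along a sequence $n\to\infty$, let $g$ be a nonzero function on $\Sigma^n$ whose values have pairwise nonnegative inner products, and let $[n]$ be partitioned into $m$ blocks. Assume one of the following.
\begin{enumerate}
\item[(a)] $\beta>1-1/q$.
\item[(b)] $q=2$, and for a fixed $\theta\in(0,1)$ with $\beta>(1-\theta)/2$,
\[
\sum_\ell\Big\langle\tilde g,\Big(E_{01}^\ell-\theta\sqrt{N_0^\ell N_1^\ell}\Big)\tilde g\Big\rangle\ge-o(n)\,\|g\|_\sigma^2 .
\]
\end{enumerate}
Then $\liminf\Pr_g(|\bd|\le\beta n)>0$.
\end{lemma}

\begin{proof}
In case (a) put $\theta=0$. Normalize so that $\|g\|_\sigma=1$. Suppose that the conclusion fails, and pass to a subsequence along which $\Pr_g(|\bd|\le\beta n)\to0$.

\emph{Step 1: a limiting spectral measure.}
The matrices $\mathsf s_a^\ell=\sqrt{N_a^\ell/n}$ and $\mathsf z_{ab}^\ell=E_{ab}^\ell/n$ have norm at most $1$, and the family is closed under transposition. Their commutators tend to $0$ in norm. Indeed, different blocks commute. Within a block, $[E_{ab},E_{cd}]=\mathbf 1_{b=c}E_{ad}-\mathbf 1_{a=d}E_{cb}$, and $[\mathsf s_c,\mathsf z_{ab}]$ is $\mathsf z_{ab}$ multiplied by a diagonal matrix of norm at most $n^{-1/2}$.

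Consider the $C^*$-algebra of bounded sequences of complex matrices, modulo the sequences that tend to $0$ in norm. In it, our sequences generate a separable commutative unital subalgebra. By Gelfand's theorem, this is the algebra of continuous functions on their joint spectrum, a compact set of points $(s,z)=(s_a^\ell,z_{ab}^\ell)$. Along a further subsequence, $\mathsf a\mapsto\lim\langle\tilde g,\mathsf a\tilde g\rangle$ is a state on this algebra. So there is a probability measure $\omega$ on the joint spectrum such that
\[
\lim\,\langle\tilde g,F(\mathsf s,\mathsf z)\tilde g\rangle=\int F(s,z)\,d\omega
\]
for every polynomial $F$, with the factors in any order.

On the joint spectrum we have $s_a^\ell\ge0$, $z_{aa}^\ell=(s_a^\ell)^2$ and $\sum_{\ell,a}(s_a^\ell)^2=1$. For every $c\in\mathbb C^q$, the matrix $\sum_{a,b}c_a\bar c_bE_{ab}^\ell$ is positive semidefinite. So each $q\times q$ matrix $z^\ell$ is Hermitian and positive semidefinite, and $|z_{ab}^\ell|\le s_a^\ell s_b^\ell$.

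\emph{Step 2: the degree is large on the support of $\omega$.}
Let $\cD^\ell$ be the matrix of Lemma~\ref{lem:operator} for block $\ell$, and put
\[
\mathsf Q=\frac1n\sum_\ell\sqrt{(1-1/q)\,\cD^\ell}.
\]
By that lemma, $\mathsf Q$ preserves each $\cH_\bd$ and is at least $|\bd|/n$ on it. Continuous functional calculus commutes with passing to the quotient. So $\mathsf Q$ corresponds to the function
\[
Q(s,z)=\sum_\ell\Big((1-1/q)\sum_{a\ne b}\big|s_a^\ell s_b^\ell-z_{ab}^\ell\big|^2\Big)^{1/2},
\]
and
\[
\int(\beta-Q)_+\,d\omega=\lim\,\langle\tilde g,(\beta-\mathsf Q)_+\tilde g\rangle\le\beta\lim\Pr\nolimits_g(|\bd|\le\beta n)=0 .
\]
Hence $Q\ge\beta$ on $\operatorname{supp}\omega$.

\emph{Step 3: a nonnegative point of the support.}
For a family $u=(u_{ab}^\ell)_{a<b}$ of complex numbers of modulus $1$, let
\[
\Phi_u(s,z)=\sum_\ell\sum_{a<b}\Big(\operatorname{Re}(u_{ab}^\ell z_{ab}^\ell)-\theta s_a^\ell s_b^\ell\Big).
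\]
Write $\Phi$ for the case in which all $u_{ab}^\ell=1$. Since $\sum_\ell\sum_{a<b}s_a^\ell s_b^\ell\le(q-1)/2$, we have $q+\Phi_u\ge0$.

For a positive integer $t$, expand $(q+\Phi_u)^t$ into products of the factors $z_{ab}^\ell/2$ with $a\ne b$, and $q-\theta\sum_\ell\sum_{a<b}s_a^\ell s_b^\ell$. Each product has a coefficient of modulus $1$, and all the coefficients equal $1$ for $\Phi$. Each factor comes from a matrix with nonnegative entries. By the assumption on the values of $g$, each product thus has a nonnegative integral. Therefore
\[
\int(q+\Phi_u)^t\,d\omega\le\int(q+\Phi)^t\,d\omega .
\]
Taking $t$th roots and letting $t\to\infty$ gives $\max\Phi_u\le\max\Phi$, where both maxima are over $\operatorname{supp}\omega$.

Let $(s,z)$ maximize $\Phi$ on $\operatorname{supp}\omega$, and choose $u$ with $u_{ab}^\ell z_{ab}^\ell=|z_{ab}^\ell|$. The inequality $\Phi_u(s,z)\le\Phi(s,z)$ forces every $z_{ab}^\ell$ to be real and nonnegative. Thus $0\le z_{ab}^\ell\le s_a^\ell s_b^\ell$ at this point.

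\emph{Step 4: the degree is small at that point.}
In case (a),
\[
\sum_{a\ne b}\big|s_a^\ell s_b^\ell-z_{ab}^\ell\big|^2\le\sum_{a\ne b}(s_a^\ell s_b^\ell)^2\le(1-1/q)\Big(\sum_a(s_a^\ell)^2\Big)^2,
\]
so $Q(s,z)\le1-1/q<\beta$. In case (b), the hypothesis says that $\int\Phi\,d\omega\ge0$. So $\Phi(s,z)\ge0$, and
\[
Q(s,z)=\sum_\ell(s_0^\ell s_1^\ell-z_{01}^\ell)=(1-\theta)\sum_\ell s_0^\ell s_1^\ell-\Phi(s,z)\le\frac{1-\theta}2<\beta .
\]
Either way we contradict Step 2.
\end{proof}

In the proofs below we consider an arbitrary sequence of tuples $X$ with $n\to\infty$. Choosing a nearly worst tuple for each $n$ then makes the $o(n)$ terms uniform.

\begin{proof}[Proof of Theorem~\ref{thm:q}]
By Fact~\ref{fact:flat}, $\Ent(\pi_i)=\Ent(X_i)$ in case (a), and $\Ent(\pi_i)\ge h(p)$ in case (b). So it suffices to prove $\Ent(X)\ge\sum_i\Ent(\pi_i)-o(n)$. Deleting an $\varepsilon$ fraction of the variables costs at most $\varepsilon n\log q$, and $\varepsilon>0$ is arbitrary. We may thus assume that $X$ is $k$-wise independent with $k\ge\beta n$, for a fixed $\beta>1-1/q$.

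Fix a large integer $\kappa$, and let $\pi_i'$ be the distribution proportional to $\lceil\kappa\pi_i(\cdot)\rceil$. Then $\pi_i\le(1+q/\kappa)\pi_i'$. Group the coordinates by the value of $\pi_i'$, using $m=(\kappa+1)^q$ blocks. By Lemma~\ref{lem:key}(a) for $g=\rho$, together with \eqref{eq:rho}, \eqref{eq:match} and Fact~\ref{fact:upper},
\[
\|\rho\|_\sigma^2\le O(1)\,\|\pi\|_\sigma^2\le O(1)\,(n+1)^{qm}(1+q/\kappa)^n .
\]
Lemma~\ref{lem:entropy} gives $\Ent(X)\ge\sum_i\Ent(\pi_i)-2qn/\kappa-o(n)$. Now let $\kappa\to\infty$.
\end{proof}

\emph{Remark:} By Carath\'eodory's theorem, there is a $k$-wise independent distribution on $\Sigma^n$ with uniform marginals and at most $\dim\cP_k=\sum_{j\le k}\binom nj(q-1)^j$ points in its support. If $k/n$ is bounded above by a constant less than $1-1/q$, its entropy is $n\log q-\Omega(n)$. This proves the optimality of $1-1/q$ claimed in the introduction.

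\medskip

We return to $q=2$. To reach $k<n/2$ we add noise, so that hypothesis (b) of Lemma~\ref{lem:key} holds. Let $A=E_{01}+E_{10}$ be the adjacency matrix of the cube. We use the eigenvalue estimate of~\cite{NS}, with a thin shell in place of a ball.

\begin{lemma}
\label{lem:shell}
Fix $0<\eta<1/2$. For each $n\ge1$ there is a permutation-invariant distribution $\gamma$ on $\{0,1\}^n$, supported on Hamming weights within $\sqrt n$ of $\eta n$, such that $A\gamma\ge\lambda\gamma$ pointwise, with $\lambda\ge(2\sqrt{\eta(1-\eta)}-o(1))n$.
\end{lemma}

\begin{proof}
Let $W$ be the set of allowed weights. Let $\lambda$ be the largest eigenvalue of the subgraph induced by the strings with weight in $W$. Take a nonnegative eigenvector, average it over permutations, normalize it, and extend it by zero. This gives $\gamma$. The vector equal to $\binom nw^{-1/2}$ on the strings of each weight $w\in W$ has Rayleigh quotient
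\[
\frac2{|W|}\sum_{w:\ w,\,w+1\in W}\sqrt{(w+1)(n-w)}=\big(2\sqrt{\eta(1-\eta)}+o(1)\big)n . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\theta=1-2\delta=2\sqrt{\eta(1-\eta)}$.

\emph{Proof of \eqref{eq:main1}.}
Each variable contributes at most $1$ to the right side. After deleting an arbitrarily small fraction of the variables, we may assume that $k\ge\beta n$ for a fixed $\beta>\delta=(1-\theta)/2$. Fix $m$, and form the blocks of \eqref{eq:round}. On each nonempty block take $\gamma_\ell$ and $\lambda_\ell$ from Lemma~\ref{lem:shell}. Let $\gamma=\bigotimes_\ell\gamma_\ell$, and let $g=\rho*\gamma$, which is positive.

We check hypothesis (b) of Lemma~\ref{lem:key}, one block at a time. The function $A^\ell g-\lambda_\ell g$ is the convolution of $\rho$ with $A^\ell\gamma-\lambda_\ell\gamma\ge0$, so it is positive. Taking its inner product with the positive function $\sqrt{N_0N_1}\,g/\sigma$ gives
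\[
\lambda_\ell\big\langle\tilde g,\sqrt{N_0N_1}\,\tilde g\big\rangle\le\sum_{(y,y')}\sqrt{N_0(y)N_1(y)\frac{\sigma(y')}{\sigma(y)}}\;\langle\tilde g(y),\tilde g(y')\rangle .
\]
The sum is over ordered pairs that differ in exactly one coordinate, which lies in $I_\ell$. Suppose the two strings have $w$ and $w+1$ ones in $I_\ell$. By \eqref{eq:ratio}, the two orderings have total coefficient
\[
\sqrt{w(w+1)}+\sqrt{(n_\ell-w-1)(n_\ell-w)}\le n_\ell .
\]
Since $\langle\tilde g(y),\tilde g(y')\rangle\ge0$, we get
\[
\langle\tilde g,E_{01}^\ell\tilde g\rangle\ge\frac{\lambda_\ell}{n_\ell}\big\langle\tilde g,\sqrt{N_0N_1}\,\tilde g\big\rangle\ge\theta\big\langle\tilde g,\sqrt{N_0N_1}\,\tilde g\big\rangle-o(n)\|g\|_\sigma^2 .
\]
The last step uses $\sqrt{N_0N_1}\le n_\ell$, and $\lambda_\ell\ge\theta n_\ell-o(n)$ uniformly over $n_\ell\le n$. Summing over $\ell$ gives the hypothesis.

The functions $g$ and $(\pi*\gamma)e$ $k$-match. So Lemma~\ref{lem:key}, \eqref{eq:match}, Fact~\ref{fact:upper} and \eqref{eq:round} give
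\[
\|g\|_\sigma^2\le O(1)\,\|\pi*\gamma\|_\sigma^2\le O(1)\,(n+1)^{2m}\exp(4n/m^2).
\]

Now apply Lemma~\ref{lem:entropy}. The size of the support of $\gamma$ gives $\Ent(\Xi)\le n\Ent(\eta)+o(n)$. For $\xi\in\operatorname{supp}\gamma$ and $i\in I_\ell$, compare both $\bar\pi_\ell^\xi(1)$ and $\pi_i(1)\star\eta$ with $t_\ell\star\eta$. By \eqref{eq:round},
\[
\big|\bar\pi_\ell^\xi(1)-\pi_i(1)\star\eta\big|\le\frac2m+\frac1{\sqrt{n_\ell}} .
\]
The blocks with $n_\ell\le\sqrt n$ contain $o(n)$ coordinates in total. The binary entropy function is uniformly continuous, and $\Ent(\pi_i(1)\star\eta)=\Ent(p_i\star\eta)$. Hence
\[
\Ent(X)\ge\sum_i\Ent(p_i\star\eta)-n\Ent(\eta)-\varepsilon_mn-o(n),
\]
where $\varepsilon_m$ depends only on $m$ and tends to $0$. Letting $m\to\infty$ proves \eqref{eq:main1}.

\emph{Proof of \eqref{eq:main2}.}
This is Delsarte's argument, applied to $\rho$. Write $\widehat f(S)=\sum_y(-1)^{\sum_{i\in S}y_i}f(y)$. By definition, $\LP(n,d)$ is the least value of $\sum_yK(y)$ over functions $K\ge0$ on $\{0,1\}^n$ with $K(0)=1$ and $\widehat K(S)\le0$ for all $|S|\ge d$. Take an optimal $K$ for $d=\lceil\delta n\rceil\le k+1$. Dropping nonnegative terms twice,
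\[
\sum_x\nu(x)^2\le\sum_y|\rho(y)|^2\le\sum_{y,y'}K(y+y')\langle\rho(y),\rho(y')\rangle=2^{-n}\sum_S\widehat K(S)\,|\widehat\rho(S)|^2 .
\]
The terms with $|S|>k$ are at most $0$. For the others, $\widehat\rho(S)=\widehat\pi(S)e$ by \eqref{eq:rho}, and $\widehat K(S)\le\LP(n,d)$. Parseval's identity now gives
\[
\sum_x\nu(x)^2\le\LP(n,d)\sum_y\pi(y)^2 .
\]
Since $\Ent(X)\ge-\log\sum_x\nu(x)^2$, this proves \eqref{eq:main2}.

\emph{Proof of \eqref{eq:main3}.}
With $c=2p-1$,
\[
1-\Ent(p)=\frac1{\ln2}\sum_{j\ge1}\frac{c^{2j}}{2j(2j-1)},
\qquad
1-\Ent_2(p)=\log(1+c^2)\le\frac{c^2}{\ln2}.
\]
Replacing $p$ by $p\star\eta$ multiplies $c^2$ by $(1-2\eta)^2=1-\theta^2$. It follows that
\[
\Ent(p\star\eta)\ge\Ent(p)+\theta^2\big(1-\Ent(p)\big),
\qquad
\Ent_2(p)\ge\Ent(p)-\big(1-\Ent(p)\big).
\]
Add $\theta^2$ times \eqref{eq:main2} to \eqref{eq:main1}, and divide by $1+\theta^2$. The terms $1-\Ent(p_i)$ cancel, which leaves \eqref{eq:main3}. The fraction there is less than $\Ent(\eta)$ because $R_{\LP}(\delta)<\Ent(\eta)$.
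\end{proof}

The last step also shows that the fraction in \eqref{eq:main3} can be replaced by $R_{\LP}(\delta)$ in two cases: when all $p_i=1/2$, and when the average of $1-\Ent(p_i)$ is at least $(\Ent(\eta)-R_{\LP}(\delta))/(1-2\delta)^2$. We do not know whether this replacement is valid for all marginals.

\end{document}
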